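# Sparse Estimation via Convex Regularization Paths: The Cost of a Reduced Search Space under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Regularization replaces the search over all subsets of covariates with a search along a solution path. We determine how much this loses and how much further tuning can recover. The $p$ covariates are independent standard Gaussian. The $s$ nonzero coefficients have equal magnitude and random signs and positions, $p/s\to\infty$, and the sample size $n$ is of order $s\ln(p/s)$. Consider any $H$ convex penalties specified independently of the data. We prove that if one of their paths is to estimate both the coefficients and the linear predictors accurately, then, to first order, $\ln H\ge s\ln(p/s)-n/2$. This holds for every loss depending on the linear predictors, including the Cox partial likelihood, at every signal strength and with oracle tuning. For weighted LASSO with weights linear in $k\le 2s$ tuning parameters, selecting nearly all true variables in a model of size at most $n$ requires $n\ge(2s-k)\ln(p/s)$ to first order. Both bounds are attained by least squares under strong signals, the second when $s\to\infty$. In that setting, best subset selection succeeds with any fixed positive multiple of $s\ln(p/s)$ observations.

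**KEY WORDS:** Best subset selection; BIC; Convex penalty; Cox proportional hazards model; Regularization path; Tuning parameter.

## 1. Introduction

Suppose that $n$ subjects are followed until failure or censoring. Subject $i$ has a time-fixed covariate vector $z_i\in\mathbb R^p$, which forms row $i$ of a matrix $Z$. In the Cox (1972) model the hazard is $h_0(t)\exp(z_i^T\beta)$, and the partial log-likelihood involves the coefficients only through the linear predictors. The same is true of linear and generalized linear models. We therefore write $L(Zv)$ for the lack of fit of a candidate vector $v$, for example minus twice the partial log-likelihood.

When $\beta$ has only $s$ nonzero entries, best subset selection (BSS) minimizes an information criterion

$$\mathrm{IC}(v)=L(Zv)+\lambda_0\|v\|_0. \tag{1}$$

Convex regularization instead solves

$$\min_v\ L(Zv)+\lambda\rho(v) \tag{2}$$

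for each $\lambda>0$, and consults (1) only along the resulting path.

Su et al. (2016) motivated their smooth approximation of (1) by this difference. They argued heuristically that a curve in $\mathbb R^p$ is a small search space and may therefore miss the good models. The argument raises a quantitative question. An analyst can invent a better penalty, try many penalties, or add tuning parameters until the curve becomes a surface. How large must the search space be before it does the work of BSS?

Much is known about a single path. For Gaussian designs and $s\ll p$, $\ell_1$ minimization needs about $2s\ln(p/s)$ observations (Donoho and Tanner, 2009; Chandrasekaran et al., 2012). Wainwright (2009) and Su, Bogdan, and Candès (2017) describe the selection errors of LASSO. Amelunxen et al. (2014) locate the recovery threshold of any given convex penalty at a given vector.

The closest earlier result is that of Celentano and Montanari (2022). They bound from below the error of least squares with one convex penalty when $n$, $p$, and $s$ grow proportionally. Oymak et al. (2015) show that, for simultaneously structured signals, combining several norms does no better in order than the best of them. Zhang, Wainwright, and Jordan (2017) treat coordinatewise penalties with one tuning parameter on a specially constructed design.

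Exhaustive search needs far fewer observations under strong signals (Reeves, Xu, and Zadik, 2019), and there is evidence of computational barriers to matching it (Gamarnik and Zadik, 2022; Gao and Aragam, 2025). To our knowledge, no earlier result determines what is gained from exponentially many convex penalties, or from a number of tuning parameters that grows with $s$.

In this article, we answer both questions to first order for independent Gaussian covariates and coefficients of equal magnitude. For $H$ paths of arbitrary convex penalties fixed in advance, and for weighted LASSO with $k$ linear tuning parameters, the respective boundaries are

$$\frac n2+\ln H=s\ln(p/s)\qquad\text{and}\qquad \frac{n}{2\ln(p/s)}+\frac k2=s. \tag{3}$$

The quantity $s\ln(p/s)$ is, to first order, the logarithm of the number of candidate models. Thus a convex path extracts at most half a nat about the model from each observation, however strong the signal, and the rest must come from enumeration. The lower bounds hold for every loss $L$, and we show that least squares attains them.

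Section 2 treats the number of paths and Section 3 the number of tuning parameters. Section 4 establishes sharpness and makes the comparison with BSS. Section 5 discusses the scope of the results, and Section 6 contains all proofs.

## 2. The Number of Regularization Paths

### 2.1. Setting

Write $\nu=\ln(p/s)$ and fix $\varepsilon\in(0,1)$. Let $\mathcal B$ be the set of *patterns*, that is, vectors in $\{0,\pm1\}^p$ with exactly $s$ nonzero entries. Then $e^{s\nu}\le|\mathcal B|\le e^{s(\nu+2)}$. We assume the following throughout.

- **(A)** $\nu\to\infty$ and $\varepsilon s\nu\le n\le 3s\nu$. The sparsity $s$ may be fixed or may diverge.
- **(B)** The entries of $Z$ are independent $N(0,1)$.
- **(C)** $\beta=ab$, where $a>0$ is nonrandom and may vary with $p$, and $b$ is uniform on $\mathcal B$ and independent of $Z$.

The support of $b$ is denoted by $S$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

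A *penalty* is any lower semicontinuous convex function $\rho:\mathbb R^p\to[0,\infty]$ with $\rho(0)=0$. No symmetry, separability, or computability is required.

We call $\rho$ *$\eta$-successful* if there is a function $L:\mathbb R^n\to\mathbb R$ for which $L(Zv)+\rho(v)$ has a minimizer and every minimizer satisfies

$$\|v-\beta\|\le\eta\|\beta\|,\qquad \|Z(v-\beta)\|\le\eta\sqrt n\,\|\beta\|. \tag{4}$$

Here $L$ may depend on the data and even on $\beta$. Since $L$ can absorb $\lambda$, an unsuccessful penalty fails along its entire path, for every likelihood and every censoring pattern.

To cover continuous families, we identify penalties that are nearly proportional. For a family $\mathcal R$ of penalties, let $H_\eta(\mathcal R)$ be the least $H$ for which there are penalties $\rho_1,\dots,\rho_H$ such that every $\rho\in\mathcal R$ satisfies

$$\rho_i\le c\rho\le(1+\eta)\rho_i\quad\text{for some } i \text{ and some } c>0. \tag{5}$$

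A collection of $H$ paths has $H_\eta\le H$.

### 2.2. Asymptotic Results

**THEOREM 1.** *Assume (A)–(C), and put $\eta=(\varepsilon/200)^2$. Let $\mathcal R$ be a nonrandom family of penalties, which may depend on $n,p,s$, and $a$. If*

$$\ln H_\eta(\mathcal R)\le s\nu-\frac n2-\varepsilon s\nu, \tag{6}$$

*then, with probability tending to 1, no member of $\mathcal R$ is $\eta$-successful.*

The proof is given in Sections 6.1 and 6.2. We note three consequences.

First, taking $H=1$ shows that no convex penalty fixed in advance improves on the LASSO sample size $2s\nu$ to first order. This remains so if the penalty is designed with knowledge of $s$ and $a$.

Second, saving any fixed fraction of those observations requires $e^{\Omega(s\nu)}$ paths. When $n$ is a small multiple of $s\nu$, the number of paths must be nearly the number of subsets, on the logarithmic scale.

Third, consider $\sum_{i=1}^k\lambda_i\rho_i$ for arbitrary fixed penalties $\rho_i$, with $\lambda_i\ge0$ and all nonzero $\lambda_i$ within a ratio $B$ of each other. Rounding to powers of $1+\eta$ gives

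$$H_\eta\le\{2+\ln B/\ln(1+\eta)\}^k.$$

If $\ln B=O(\nu)$, then $k=o(s\nu/\ln\nu)$ such parameters bring no first-order gain. This covers elastic net, grouped, and fused penalties tuned over such a range.

The idea of the proof is as follows. A penalty ranks the patterns. By convexity, success at $b$ requires a hyperplane in $\mathbb R^n$ that approximately separates $Zb$ from the images of all distant patterns ranked before $b$. Its unit normal $u$ gives a vector $Z^Tu$ that has squared norm at most about $n$ on $S$ and resembles Gaussian noise elsewhere. A signal of squared norm $n$ in unit Gaussian noise carries at most $n/2$ nats. Hence one penalty can serve only about $e^{n/2}$ patterns.

We make this precise by drawing a second pattern from a posterior distribution. This device is related to the planting arguments of Achlioptas and Coja-Oghlan (2008) and Mossel et al. (2022).

## 3. The Number of Tuning Parameters

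We now allow tuning parameters of unlimited range and precision. Fix nonrandom vectors $d_1,\dots,d_p\in\mathbb R^k$, and for $\lambda\in\mathbb R^k$ consider

$$\rho(v)=\sum_{j=1}^p\{w_j|v_j|+\psi_j(v_j)\},\qquad w_j=\lambda^Td_j>0\ \text{ for all } j. \tag{7}$$

The functions $\psi_j$ are convex and differentiable, with $\psi_j(0)=\psi_j'(0)=0$. They may be chosen freely after seeing the data.

**THEOREM 2.** *Assume (A)–(C) and $1\le k\le2s$. With probability tending to 1, the following holds simultaneously for all penalties (7) and all losses $L$. Every minimizer $v$ of $L(Zv)+\rho(v)$ satisfies*

$$|\{j\in S:v_j\ne0\}|\le\frac n{2\nu}+\frac k2+\varepsilon s\qquad\text{or}\qquad \|v\|_0\ge\frac s2\Big(\frac ps\Big)^{\varepsilon/20}. \tag{8}$$

The proof is given in Section 6.3. In the second case the model has far more variables than there are observations. In any smaller model, each true variable costs either $2\ln(p/s)$ observations or two tuning parameters, to first order. Since (8) concerns supports, refitting the selected model cannot help.

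Some structure such as (7) is necessary, because low dimension alone does not limit a search space. Let $\Phi$ be a linear map such that the vectors $\Phi b$, $b\in\mathcal B$, are nonzero and have distinct directions $\theta_b=\Phi b/\|\Phi b\|$. Define

$$\rho_\Phi(v)=\max_{b\in\mathcal B}\{\theta_b^T\Phi v+\delta\operatorname{dist}(v,\mathbb R_+b)\}.$$

For small $\delta>0$, the maximum at $v=b$ is attained by the term indexed by $b$. Hence $\rho_\Phi(v)-\theta_b^T\Phi v$ is a penalty that vanishes exactly on the ray through $b$.

A generic $\Phi$ with values in $\mathbb R^2$ therefore gives a three-dimensional linear family containing a successful penalty for every pattern. By Theorem 1, this family must have exponentially large $H_\eta$. Taking $\Phi=Z$ instead makes $\beta$ the unique minimizer of $\rho_Z$ on $\{v:Zv=Z\beta\}$. Thus Theorem 1 cannot allow the family to depend arbitrarily on $Z$.

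## 4. Sharpness and Comparison with Best Subset Selection

In this section,

$$y=Z\beta+\xi,\qquad L(Zv)=\|y-Zv\|^2/\sigma^2,\qquad \Pr(\|\xi\|\le\sigma\sqrt n)\to1. \tag{9}$$

This includes uncensored proportional hazards data with a known continuous cumulative baseline hazard $\Lambda_0$. For failure times $T_i$, take $y_i=-\ln\Lambda_0(T_i)$ and $\sigma^2=2$.

In (1) we take $\varepsilon\nu\le\lambda_0\le\nu/\varepsilon$. When $\nu$ is of order $\ln p$, this is the order of the extended BIC penalty per variable (Chen and Chen, 2008). We call $v$ *$C$-accurate* if

$$\|v-\beta\|\le C\sigma\qquad\text{and}\qquad\|Z(v-\beta)\|\le C\sigma\sqrt n.$$

**THEOREM 3.** *Assume (A)–(C) and (9).*

*(i) (Best subset.) For each fixed $D$ there is $C=C(\varepsilon,D)$ such that, with probability tending to 1, every $v$ with $\mathrm{IC}(v)\le Ds\nu$ is $C$-accurate. With $D=4/\varepsilon$, this covers the minimizers of (1).*

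*(ii) (Paths.) There are $H$ nonrandom penalties, with $\ln H\le(s\nu-n/2)_++\varepsilon s\nu$, for which the following holds with probability tending to 1. For one of them and some $\lambda>0$, all solutions of (2) are $(60/\varepsilon)$-accurate.*

*(iii) (Tuning parameters.) Suppose that $s\to\infty$, $1\le k\le2s$, and $n\ge(2s-k)\nu+\varepsilon s\nu$. There is a family (7) with all $\psi_j=0$ for which the following holds with probability tending to 1. For some member, all minimizers are $(60/\varepsilon)$-accurate, and one of them has at most $n$ nonzero entries.*

The proof, in Section 6.4, uses standard tools, and part (i) is essentially known. When $\|\beta\|/\sigma\to\infty$, a $C$-accurate vector eventually satisfies (4) and omits only $o(s)$ true variables. Parts (ii) and (iii) therefore show that both boundaries in (3) are sharp.

We can now give a precise form to the heuristic of Su et al. (2016).

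**COROLLARY 1.** *Assume (A)–(C), (9), and $\|\beta\|/\sigma\to\infty$, and fix $D\ge1$. Each of the following holds with probability tending to 1.*

*(i) For a family as in Theorem 1, every vector that is the unique solution of (2) for some member and some $\lambda>0$ has criterion value greater than $D\min_v\mathrm{IC}(v)$.*

*(ii) For a family (7) with $n\le(2s-k)\nu-4\varepsilon s\nu$, every model on the solution surface has criterion value greater than $D\min_v\mathrm{IC}(v)$, even after least squares refitting.*

## 5. Discussion

Under (A)–(C), the reduced search space of convex regularization has a definite price. For least squares with a diverging signal-to-noise ratio, the criterion values on the paths exceed the global minimum by an unbounded factor, in the sense of Corollary 1. Neither a better convex penalty nor a subexponential amount of tuning removes this loss. The relevant measure of the search space is the number of distinguishable penalties in it, and dimension plays that role only in structured families such as (7).

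The results have several limits.

- They concern independent Gaussian covariates, and the error level $\eta$ in Theorem 1 is a small constant that we have not optimized.
- The lower bounds apply to the Cox partial likelihood under any censoring. Attainment and the comparison with BSS are proved only for squared loss, so the partial likelihood may need more observations than (3) indicates.
- Penalties built from a pilot fit, such as adaptive LASSO, are covered by Theorem 1 only through the size $H_\eta$ of the set of penalties that the pilot could produce. That size can exceed (6).
- Nonconvex penalties, including that of Su et al. (2016), are not covered. Our results give a reason to use them, but do not show that their global minimizers can be computed efficiently.

## 6. Supplementary Materials

We use three standard facts.

- A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$. The same bound holds for the lower tail.
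- An $n\times m$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt m+t$ with probability at least $1-e^{-t^2/2}$.
- For $\zeta<1$, the unit sphere of $\mathbb R^m$ contains a $\zeta$-net with at most $(3/\zeta)^m$ points.

Put $\kappa=\varepsilon/20$. All asymptotic statements are as $\nu\to\infty$, uniformly in $s$, and inequalities are asserted for large $\nu$.

### 6.1. A Counting Lemma

Set $\tau=\kappa\sqrt\nu$ and $R=\sqrt n+\tau\sqrt s$, so that $R\le2\sqrt{s\nu}$.

A *marked pattern* is a pair $\omega=(b,x)$. Here $b\in\mathcal B$ has support $S$, and $x=(x_j)_{j\in S}$ has nonnegative integer entries with $\|x\|\le R$. Since $\|x\|_1\le2s\sqrt\nu$, each pattern has at most $\{e(1+2\sqrt\nu)\}^s=e^{o(s\nu)}$ marks.

Fix any total order $\prec$ on $\mathcal B$, and define

$$\mathcal F(b)=\{b'\prec b:\ b^Tb'\le(1-\kappa)s\},$$

$$G_\omega(g,v)=\sum_{j\notin S}g_jv_j-\sum_{j\in S}x_j(1-b_jv_j),$$

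$$\Gamma_\omega(g)=\max\big\{G_\omega(g,v):\ v\in\operatorname{conv}\mathcal F(b),\ \|v_{S^c}\|^2\le250s/\tau\big\}.$$

An empty maximum is $-\infty$. Call $\omega$ *blocked* if

$$\Pr\{\Gamma_\omega(g)\ge\kappa\tau s/2\}\ge1/10\qquad\text{for } g\sim N(0,I_p).$$

**LEMMA 1.** *For every order, at most $\exp(n/2+8\kappa s\nu)$ marked patterns are not blocked. There is $c=c(\varepsilon)>0$ such that every blocked $\omega$ satisfies*

$$\Pr\{\Gamma_\omega(g)\le\kappa\tau s/4\}\le\exp(-cs\nu^{3/2}). \tag{10}$$

*Proof.* Suppose the first assertion fails. Since $\|x\|_1$ takes only $e^{o(s\nu)}$ values, there is a set $\mathcal G$ of unblocked marked patterns with a common value of $\|x\|_1$ and

$$|\mathcal G|\ge\exp(n/2+7\kappa s\nu).$$

Let $\mu(\omega)$ have entries $(x_j+\tau)b_j$ on $S$ and zero elsewhere. Then

$$\|\mu\|\le\sqrt n+2\kappa\sqrt{s\nu}\le2\sqrt{s\nu},\qquad \|\mu\|^2/2\le n/2+4\kappa s\nu.$$

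Draw $\omega$ uniformly from $\mathcal G$, and put $Y=\mu(\omega)+g$ with an independent $g\sim N(0,I_p)$. Given $Y$, draw $\omega'=(b',x')$ independently from the conditional law of $\omega$. Let $S'$ be the support of $b'$, and put $g'=Y-\mu(\omega')$. The pairs $(\omega,g)$ and $(\omega',g')$ are exchangeable.

*Step 1: the two patterns are far apart.* If $b^Tb'>(1-\kappa)s$, then $S$ has fewer than $\kappa s$ elements outside $S'$. For given $\omega'$, the number of such $\omega$ is therefore at most

$$V=3^s\{2ep/(\kappa s)\}^{\kappa s}e^{o(s\nu)}=\exp\{\kappa s\nu+o(s\nu)\}.$$

Let $P_0$ be the law under which $Y\sim N(0,I_p)$ is independent of $\omega$, while $\omega'$ is generated from $Y$ by the same rule as before. Under $P_0$, the event $b^Tb'>(1-\kappa)s$ has probability at most $V/|\mathcal G|$.

The density of the actual law with respect to $P_0$ is

$$\exp(\mu^TY-\|\mu\|^2/2)=\exp(\|\mu\|^2/2+\mu^Tg),\qquad\mu=\mu(\omega).$$

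Under the actual law, this is at most $\exp(n/2+5\kappa s\nu)$ except with probability at most $e^{-\kappa^2s\nu/8}$. Consequently

$$\Pr\{b^Tb'>(1-\kappa)s\}\le o(1)+e^{n/2+5\kappa s\nu}V/|\mathcal G|=o(1).$$

*Step 2: the second pattern has a large gain.* Let $E$ be the event

$$b'\in\mathcal F(b),\qquad\|g_S\|_1\le20s,\qquad\|g'_{S'}\|_1\le20s.$$

By Step 1 and exchangeability, the first condition has probability $1/2-o(1)$. By Markov's inequality, each of the other two fails with probability at most $0.04$. Thus $\Pr(E)\ge0.4$.

We have $Y^Tb=\|x\|_1+\tau s+g^Tb$, and likewise for $b'$. Since $\|x\|_1=\|x'\|_1$, it follows that $Y^T(b'-b)\ge-40s$ on $E$. Direct expansion gives

$$G_\omega(g,b')=Y^T(b'-b)+\tau(s-b^Tb')+\sum_{j\in S}g_jb_j(1-b_jb'_j).$$

Hence, on $E$,

$$G_\omega(g,b')\ge\kappa\tau s-80s\ge\kappa\tau s/2. \tag{11}$$

*Step 3: the posterior is diffuse outside $S$.* Put $\pi_j=\Pr(j\in S\mid Y)$. Conditioning on $Y$ gives

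$$\mathbb E\sum_{j\notin S}\pi_j^2=\mathbb E\sum_{j=1}^p\pi_j^2(1-\pi_j)=\mathbb E\sum_{j\in S}\pi_j(1-\pi_j).$$

Regard $\pi_j$ as a function of $Y_j$ with the other coordinates fixed. Unless $\pi_j\equiv1$, its odds have the form $O_++O_-$, where $O_\pm$ is a nonnegative combination of functions $e^{\pm mY_j}$ with $m\ge\tau$. In particular, $O_\pm$ is monotone and $|O_\pm'|\ge\tau O_\pm$. Therefore

$$\int\pi_j(1-\pi_j)\,dY_j\le\sum_\pm\int\frac{O_\pm}{(1+O_\pm)^2}\,dY_j\le\frac1\tau\sum_\pm\int\frac{|O_\pm'|}{(1+O_\pm)^2}\,dY_j\le\frac2\tau .$$

This bound is trivial if $\pi_j\equiv1$. Given $\omega$ and the other coordinates, $Y_j$ has density at most $1/2$. Hence

$$\mathbb E\sum_{j\notin S}\pi_j^2\le s/\tau. \tag{12}$$

*Step 4: averaging.* Since $\Pr(E)\ge0.4$, we have $\Pr(E\mid\omega,Y)\ge1/5$ with probability at least $1/4$. By (12), $\sum_{j\notin S}\pi_j^2\le10s/\tau$ with probability at least $9/10$. Both hold with probability at least $0.15$.

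When both hold, put $v=\mathbb E(b'\mid\omega,Y,E)$. This vector lies in $\operatorname{conv}\mathcal F(b)$ and has $|v_j|\le5\pi_j$, so that $\|v_{S^c}\|^2\le250s/\tau$. As $G_\omega(g,\cdot)$ is affine, (11) gives $\Gamma_\omega(g)\ge\kappa\tau s/2$.

Since $g$ is independent of $\omega$, some member of $\mathcal G$ satisfies this inequality with probability at least $0.15$. That member is blocked, a contradiction.

To prove (10), note that for blocked $\omega$ the function $\Gamma_\omega$ is finite and $K$-Lipschitz, with $K=(250s/\tau)^{1/2}=o(\tau s)$. The upper tail bound forces

$$\mathbb E\Gamma_\omega(g)\ge\kappa\tau s/2-K\sqrt{2\ln10}.$$

The lower tail bound then shows that the probability in (10) is at most

$$\exp\{-(\kappa\tau s/5)^2/(2K^2)\}=\exp(-\kappa^2\tau^3s/12500).\qquad\square$$

### 6.2. Proof of Theorem 1

Replacing each $\rho$ by $\rho(a\,\cdot)$, we may take $a=1$. Note that $\eta=\kappa^2/100$. Choose $\rho_1,\dots,\rho_H$ as in (5), with $H=H_\eta(\mathcal R)$.

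For each $i$ and each pattern $b'$, let $m_i(b')$ minimize $\rho_i$ over the closed ball of radius $\eta\sqrt s$ about $b'$. Put $\tilde m_i(b')=m_i(b')/(1+\eta)$, so that

$$\|\tilde m_i(b')-b'\|\le2\eta\sqrt s.$$

Order the patterns by increasing $\rho_i\{m_i(b')\}$, breaking ties arbitrarily. Write $\mathcal F_i$ and $\Gamma_{i,\omega}$ for the objects of Section 6.1 under this order. Let $\mathcal U$ be an $\eta$-net of the unit sphere of $\mathbb R^n$. All these choices are nonrandom.

The following four events have probability tending to 1.

**(a)** *Every mark of the true pattern $b$ is blocked in all $H$ orders.* By Lemma 1 and (6), the failure probability is at most

$$He^{n/2+8\kappa s\nu}/|\mathcal B|\le e^{-12\kappa s\nu}.$$

**(b)** $\|Z_S\|\le R-\sqrt s$. This follows from the matrix norm bound, because $S$ is independent of $Z$ and $\tau\to\infty$.

**(c)** $\|Zv\|\le5\sqrt{s\nu}\,\|v\|$ *for every $v$ of the form $b'$ or $\tilde m_i(b')-b'$.* There are at most $2e^{2s\nu+2s}$ such vectors, and each fails with probability at most $e^{-9s\nu/2}$.

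**(d)** $\Gamma_{i,\omega}(Z^Tu)>\kappa\tau s/4$ *for all $i$, all $\omega$ blocked in order $i$, and all $u\in\mathcal U$.* Each $Z^Tu$ is standard Gaussian and there are $e^{O(s\nu)}$ triples, so (10) applies.

Suppose these events hold and some $\rho\in\mathcal R$ is $\eta$-successful, with minimizer $v$. Take $i$ and $c$ from (5). The set $\mathcal F_i(b)$ is nonempty by (a). For $b'\in\mathcal F_i(b)$, convexity and $\rho_i(0)=0$ give

$$c\rho\{\tilde m_i(b')\}\le(1+\eta)\rho_i\{\tilde m_i(b')\}\le\rho_i\{m_i(b')\}\le\rho_i\{m_i(b)\}\le\rho_i(v)\le c\rho(v).$$

Let $\mathcal C$ be the convex hull of these points $\tilde m_i(b')$. Every $v'\in\mathcal C$ satisfies $\rho(v')\le\rho(v)$. It also satisfies

$$b^Tv'\le(1-\kappa+2\eta)s<(1-\eta)s,$$

so it violates (4). If $Zv'=Zv$, then $v'$ would be another minimizer, contradicting success. Hence $Zv\notin Z\mathcal C$.

By separation, there is a unit vector $u_0$ with $u_0^TZ\{\tilde m_i(b')-v\}\le0$ for all $b'\in\mathcal F_i(b)$. Choose $u\in\mathcal U$ within distance $\eta$ of $u_0$, and put $g=Z^Tu$. By (c), (4), and $n\le3s\nu$,

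$$g^T(b'-b)\le\|Z\{\tilde m_i(b')-b'\}\|+\|Z(v-b)\|+\eta\|Z(b'-b)\|\le22\eta s\sqrt\nu .$$

Set $x_j=\lceil|g_j|\rceil$ for $j\in S$. By (b), $\omega=(b,x)$ is a marked pattern, and by (a) it is blocked. Since $x_j\ge g_jb_j$ and $1-b_jb_j'\ge0$, we have $G_\omega(g,b')\le g^T(b'-b)$ for all $b'\in\mathcal F_i(b)$. Therefore

$$\Gamma_{i,\omega}(g)\le22\eta s\sqrt\nu=0.22\,\kappa\tau s,$$

which contradicts (d). $\square$

### 6.3. Proof of Theorem 2

Put $q=e^{-\kappa\nu}$. Call a set of the form $\{j:\lambda^Td_j<t\}$ a *cut*.

**LEMMA 2.** *With probability tending to 1, every cut with at most $qp$ elements contains fewer than $k/2+\kappa s$ elements of $S$.*

*Proof.* We first count the cuts of size at most $s$ among any $N=s+\lfloor s/q\rfloor$ of the points. We use the sampling method of Clarkson and Shor (1989).

Each cut can be strictly separated from its complement. We may therefore perturb the points into general position without losing any cut. The pairs $(\lambda,t)$ that weakly separate a given cut then form a pointed polyhedral cone. An extreme ray of this cone is an oriented hyperplane through exactly $k$ points. The cut consists of the at most $s$ points on its negative side, together with some of those $k$ points.

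Now retain each point independently with probability $1/2$. With probability at least $2^{-k-s}$, the $k$ points are retained and those on the negative side are discarded. The hyperplane then supports a facet of the retained hull, unless only these $k$ points remain. In that case there are just two such oriented hyperplanes.

By the upper bound theorem (McMullen, 1970), a $k$-polytope with at most $N$ vertices has at most $2\binom N{\lfloor k/2\rfloor}$ facets. Taking expectations, the number of cuts of size at most $s$ is at most

$$2^{2k+s+1}\binom N{\lfloor k/2\rfloor}\le2^{2k+s+1}(2eN/k)^{k/2}\le e^{O(s)}q^{-k/2}. \tag{13}$$

Next draw a uniform subset $W$ of $S^c$ with $\lfloor s/q\rfloor$ elements. If some cut violates the lemma, then, given $S$, the set $W$ avoids it with probability at least $(1-2q)^{s/q}\ge e^{-3s}$. In that event, some cut of $S\cup W$ is contained in $S$ and has at least $k/2+\kappa s$ elements.

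Given $S\cup W$, the set $S$ is a uniform $s$-subset of it. It contains a specified set of $r$ points with probability at most $(s/N)^r\le q^r$. By (13), the lemma fails with probability at most

$$e^{O(s)}q^{-k/2}q^{k/2+\kappa s}=\exp\{O(s)-\kappa^2s\nu\}\to0.\qquad\square$$

We now prove the theorem. Let $t(\lambda)$ be the $\lceil qp\rceil$th smallest weight, and put $J_\lambda=\{j:w_j\le t(\lambda)\}$. Then $|J_\lambda|\ge qp$. Halfspaces in $\mathbb R^k$ have VC dimension $k+1\le3s$, so there are only $e^{O(s\nu)}$ distinct sets $J_\lambda$.

Let $Z_j$ be column $j$ of $Z$, and put

$$t_0=\{2(1-3\kappa)\nu\}^{1/2},\qquad\alpha=\Pr\{N(0,1)>t_0\}\ge e^{-(1-2\kappa)\nu}.$$

For the empirical measure $P_m$ of $m$ independent draws from $P$, the relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that

$$\Pr\Big\{\sup_A\frac{P(A)-P_m(A)}{\sqrt{P(A)}}>x\Big\}\le4\,\Pi(2m)\,e^{-mx^2/4},$$

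where $\Pi$ is the shatter function of the class of sets $A$.

Apply this to the columns in $J_\lambda$ and the halfspaces $\{z:z^Tu>t_0\}$ with $\|u\|=1$, taking $x=\sqrt\alpha/2$. Here

$$\ln\Pi(2m)\le(n+1)\ln\frac{2ep}{n+1}=O(s\nu^2),\qquad m\alpha\ge se^{\kappa\nu}.$$

A union bound over the sets $J_\lambda$ shows that, with probability tending to 1,

$$|\{j\in J_\lambda:Z_j^Tu>t_0\|u\|\}|\ge se^{\kappa\nu}/2\quad\text{for all }\lambda\text{ and all }u\ne0. \tag{14}$$

Work on the event where (14), the conclusion of Lemma 2, and $\|Z_S\|^2\le n+\kappa s\nu$ all hold. Any minimizer $v$ also minimizes $\rho$ on $\{v':Zv'=Zv\}$. Hence $Z^Tu\in\partial\rho(v)$ for some $u\in\mathbb R^n$, which gives

$$|Z_j^Tu|\ge w_j\ \text{ if }v_j\ne0,\qquad|Z_j^Tu|\le w_j\ \text{ if }v_j=0. \tag{15}$$

Suppose the first alternative in (8) fails. Apply Lemma 2 to the cut $\{j:w_j<t(\lambda)\}$. More than $n/(2\nu)+19\kappa s$ indices $j\in S$ then have $|Z_j^Tu|\ge t(\lambda)>0$. Thus $u\ne0$ and

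$$\frac{t(\lambda)^2}{\|u\|^2}\le\frac{n+\kappa s\nu}{n/(2\nu)+19\kappa s}\le t_0^2.$$

The last inequality uses $n\le3s\nu$ and $\kappa\le1/20$. Every index counted in (14) therefore has $|Z_j^Tu|>w_j$, and so $v_j\ne0$ by (15). This is the second alternative in (8). $\square$

### 6.4. Proofs of Theorem 3 and Corollary 1

Throughout we work on the event $\|\xi\|\le\sigma\sqrt n$.

*Part (i).* If $\mathrm{IC}(v)\le Ds\nu$, then $v-\beta$ has at most $m=\lceil(1+D/\varepsilon)s\rceil$ nonzero entries, and

$$\|Z(v-\beta)\|\le(1+\sqrt{D/\varepsilon})\,\sigma\sqrt n.$$

There are at most $e^{C_1n}$ supports of size $m$, where $C_1=C_1(\varepsilon,D)$. For a constant $K\ge1$, all the corresponding submatrices of $Z$ therefore have norm at most $K\sqrt n$ with probability tending to 1.

For a constant $c\in(0,1/2)$, take a $(c/K)$-net of the unit sphere on each support. Each net has $e^{o(n)}$ points, because $m=o(n)$. By the chi-squared lower tail bound, a fixed unit vector $x$ satisfies $\|Zx\|\le2c\sqrt n$ with probability at most $(4ec^2)^{n/2}$.

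For sufficiently small $c$, a union bound shows that, with probability tending to 1, $\|Zx\|\ge c\sqrt n\|x\|$ for all $m$-sparse $x$. This proves accuracy. Finally,

$$\mathrm{IC}(\beta)\le n+\lambda_0s\le4s\nu/\varepsilon.$$

The other two parts rest on the following lemma.

**LEMMA 3.** *Let $\rho(v)=\sum_{j\in A}w_j|v_j|$ for $v$ supported in $A$, and $\rho(v)=\infty$ otherwise. Here $A\supseteq S$ and the positive weights may depend on $b$ but not on $Z$. Suppose that $w_j\ge1$ on $A\setminus S$ and*

$$2\ln(|A|/s)\sum_{j\in S}w_j^2\le n-\varepsilon s\nu/2. \tag{16}$$

*Then, with probability tending to 1, there is $\lambda>0$ for which all solutions of (2) are $(60/\varepsilon)$-accurate.*

*Proof.* Condition on $b$ and work in $\mathbb R^A$. For each $\lambda$, all solutions have the same residual. Its norm is continuous in $\lambda$, has a limit at most $\|\xi\|$ as $\lambda\downarrow0$, and equals $\|y\|$ for large $\lambda$.

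If $\|y\|>2\sigma\sqrt n$, choose $\lambda$ to make the residual norm $2\sigma\sqrt n$. Otherwise choose $\lambda$ so large that $v=0$. In either case every solution satisfies $\rho(v)\le\rho(\beta)$ and $\|Z(v-\beta)\|\le3\sigma\sqrt n$. In particular, $v-\beta$ belongs to the descent cone $\mathcal D$ of $\rho$ at $\beta$.

Gordon's (1988) theorem, combined with the Gaussian width bound of Chandrasekaran et al. (2012), states the following. For all $t,r\ge0$, with probability at least $1-e^{-r^2/2}$,

$$\inf_{x\in\mathcal D,\ \|x\|=1}\|Zx\|\ge\sqrt{n-1}-\big\{\mathbb E\operatorname{dist}^2(g,t\,\partial\rho(\beta))\big\}^{1/2}-r,$$

where $g$ is standard Gaussian in $\mathbb R^A$.

Take $t^2=2\ln(|A|/s)$. Since $\mathbb E(|g_j|-t)_+^2\le e^{-t^2/2}$, the expectation above is at most

$$s+t^2\sum_{j\in S}w_j^2+|A|e^{-t^2/2}\le n-\varepsilon s\nu/3.$$

As $s\nu\ge n/3$, the infimum is at least $\varepsilon\sqrt n/20$ with probability tending to 1. Hence $\|v-\beta\|\le60\sigma/\varepsilon$. $\square$

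*Part (ii).* Put

$$M=\min\big\{p,\ \lfloor s\exp(n/(2s)-\varepsilon\nu/4)\rfloor\big\},$$

so that $M\ge s$ by (A). A uniform $M$-subset contains a given $s$-subset with probability at least $\{M/(ep)\}^s$. By a union bound, some family of

$$H=\Big\lceil(ep/M)^s\Big\{1+\ln\binom ps\Big\}\Big\rceil$$

subsets of size $M$ covers every $s$-subset. This number satisfies

$$\ln H\le(s\nu-n/2)_++\varepsilon s\nu/4+o(s\nu).$$

Use the $\ell_1$ penalty restricted to each set $A$ of the family. A set containing $S$ satisfies (16) with unit weights, so Lemma 3 applies.

*Part (iii).* If $k\le\varepsilon s/4$, ordinary LASSO already satisfies (16). Otherwise let $Q$ consist of the first $\lfloor\{k/(2s)-\varepsilon/8\}p\rfloor$ indices, and put

$$d_j=(0,1,j,\dots,j^{k-2})^T\ \text{ for }j\in Q,\qquad d_j=(1,0,\dots,0)^T\ \text{ for }j\notin Q.$$

Let $F=S\cap Q$. Since $s\to\infty$, with probability tending to 1 we have

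$$k/2-\varepsilon s/5\le|F|\le(k-2)/2.$$

As in the classical construction of cyclic polytopes, the family then contains all positive multiples of the weights

$$w_j=\frac1s+\prod_{i\in F}(j-i)^2\ \text{ for }j\in Q,\qquad w_j=1\ \text{ for }j\notin Q.$$

These weights are at least 1 outside $S$, and $\sum_{j\in S}w_j^2\le s-k/2+\varepsilon s/4$. Thus (16) holds with $A=\{1,\dots,p\}$, and Lemma 3 applies. An extreme point of the compact solution set uses linearly independent columns, so it has at most $n$ nonzero entries. $\square$

*Proof of Corollary 1.* A vector with criterion value at most $D\min_v\mathrm{IC}(v)$ has criterion value at most $4Ds\nu/\varepsilon$. It therefore has $O(s)$ nonzero entries, and it is $C$-accurate by Theorem 3(i).

Since $\|\beta\|/\sigma\to\infty$, such a vector satisfies (4). If it were the unique solution of (2), its penalty would be $\eta$-successful, contrary to Theorem 1. This proves (i).

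Likewise, a model whose refit has such a criterion value has $O(s)$ variables and omits at most $C^2\sigma^2/a^2=o(s)$ true ones. Under the hypothesis of (ii), Theorem 2 shows that a model of size $O(s)$ on the solution surface contains at most $(1-\varepsilon)s$ true variables. This proves (ii). $\square$
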